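# Multiscale Neighborhood Fusion in Locally Constant Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganguly and Polonik (2014) studied model selection consistency in locally constant Gaussian graphical models. Like the guarantees for general sparse models, their theorem needs edges of strength at least $\sqrt{\log p/n}$. We show that local constancy removes this barrier, and we find the optimal rates below it. Suppose each row of the precision matrix has at most $s$ constant pieces and each edge has strength at least $\tau$. For well-conditioned, $l_1$-bounded models and $n\gtrsim s^4\log^{11}p$, a polynomial-time procedure misclassifies $O(ps\,\tau^{-1}\sqrt{\log p/n})$ pairs of nodes, whatever the degree. If the nodes form unknown local clusters of size at least $m$, the threshold for exact recovery drops to $\sqrt{\log p/(nm)}$. Both rates have matching minimax lower bounds, and neither needs a neighborhood stability condition.

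## 1. Introduction

Local constancy, introduced by Honorio et al. [5], expresses the belief that spatially close variables depend on the other variables in the same way. Closeness is described by a known graph $\mathcal G_{\rm local}$. This paper asks how much that belief is worth for model selection.

Ganguly and Polonik [4] added a fusion penalty along $\mathcal G_{\rm local}$ to the node-wise lasso of Meinshausen and Bühlmann [13]. Their main result (Theorems 6.4 and 6.6 of [4]) is consistent recovery of each neighborhood. It requires two stability conditions, a degree $d=o(n)$, and partial correlations that exceed $\sqrt{d/n}$ by a power of $n$. These hypotheses include those of [13], so they cover no model beyond the reach of the plain lasso.

We replace the degree by the number $s$ of constant pieces in a row of the precision matrix, and we allow the edge strength $\tau$ to be far below $\sqrt{\log p/n}$. There are two results.

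* **Exact recovery (Theorem 6.1).** With unknown clusters of size at least $m$, the threshold is $\tau\asymp\sqrt{\log p/(nm)}$ once $n\gtrsim s^2\log p$. No bound on the degree or the condition number is needed. The case $m=1$ already gives the conclusion of [4], for a different estimator, without four of its eight assumptions.
* **Recovery at every edge strength (Theorem 6.3).** This is the main result, and it assumes no clusters. Below the threshold $\sqrt{\log p/n}$, the minimax number of misclassified pairs has order $ps\,\tau^{-1}\sqrt{\log p/n}$. It is attained in polynomial time by a procedure that we call *multiscale neighborhood fusion* (MNF).

For example, almost all edges of a band graph of unknown shape, with degree of order $d$ and weights of order $1/d$, can be found from $O(\log^{11}p)$ observations. Entrywise guarantees need $d^2\log p$.

Section 2 reviews earlier work. Section 3 describes selection from local averages, and Section 4 compares notions of local constancy. Section 5 presents MNF. The theorems are in Section 6, examples in Section 7, and limitations in Section 8. All proofs are in the appendix.

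## 2. A Review of Related Work

The stability condition of [13] can be avoided for sparse models. Cai, Liu and Luo [2] do so under an $l_1$ bound on the rows of the precision matrix. Ren et al. [15] obtain entrywise error of order $\sqrt{\log p/n}+d\log p/n$ under bounded eigenvalues. Misra, Vuffray and Lokhov [14] recover the graph from $O(d\tau^{-2}\log p)$ observations with no condition number, where $\tau$ bounds the partial correlations from below. Kelner et al. [9] give efficient algorithms without a condition number for attractive and walk-summable models. All these results need $n\tau^2\gtrsim\log p$, which is necessary without further structure [19].

Piecewise constant regression coefficients are studied in [18, 20]. Xu, Fan and Negahban [20] attain squared error $O(s\log(1+p/s)/n)$ in polynomial time on any connected graph. This is the strongest tool we know for treating our problem one node at a time. Put $r=\sqrt{\log p/n}$. After thresholding, their bound gives $O(ps(r/\tau)^2)$ wrong pairs, and we improve $(r/\tau)^2$ to $r/\tau$. Combined with our Lemma 3.1, it gives exact recovery for $\tau\gtrsim r\sqrt{s/m}$, and we remove the factor $\sqrt s$.

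A rate that is linear in the noise level is familiar from image denoising; see Hütter and Rigollet [6], and [21] for partition recovery on graphs. There the image is observed directly with independent noise. Here the image is the inverse of a covariance matrix, and the sample covariance can have rank only polylogarithmic in $p$. Constructing a usable noisy image is the main difficulty.

Bunea et al. [1] found the rate $\sqrt{\log p/(nm)}$ for clustering under block covariance models. Related graphical models appear in [3, 16]. Our comparison of rows in Section 3 resembles the COD rule of [1], although we do not need the clusters to be separated or recovered.

We also borrow depth-first ordering [12], debiasing [7, 8, 22], and Lepski's comparison of windows, whose anisotropic form is developed in [10]. To our knowledge, the operator norm bound of Lemma 5.2 and its use in an induction over scales are new.

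## 3. Neighborhood Selection using Local Averages

We observe $n$ independent copies of $X\sim N(0,\Sigma)$ in $\mathbb R^p$, with $p\ge4$. An unknown mean costs one observation. Let $\Omega=\Sigma^{-1}=(\omega_{ab})$, and let $E$ be the set of pairs $\{a,b\}$, $a\neq b$, with $\omega_{ab}\ne0$. For $\delta\in(0,1/2)$ and a nonempty set $J$ of nodes, write
$$\ell=\log(p/\delta),\qquad r=\sqrt{\ell/n},\qquad e_J=\mathbf 1_J/\sqrt{|J|},\qquad e_a=e_{\{a\}}.$$
The norm $\|\cdot\|$ is Euclidean, and $\|x\|_\Sigma^2=x'\Sigma x$.

Number the nodes in the order of a depth-first search of $\mathcal G_{\rm local}$. A *run* of a vector is a maximal interval on which it is constant. Fix also a known family of at most $p$ node sets of size $m$, called *patches*. A natural choice is the $m$ nodes nearest to each node in $\mathcal G_{\rm local}$. Each result uses some of the following assumptions.

**[B1] Local constancy.** Every row of $\Omega$ has at most $s$ runs.

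**[B2] Edge strength.** $|\omega_{ab}|\ge\tau$ for all $\{a,b\}\in E$.

**[B3] Local clusters.** The nodes are partitioned into unknown clusters, each containing a patch. For $a\ne b$, $\omega_{ab}$ depends only on the clusters of $a$ and $b$.

**[B4] $l_1$-boundedness.** $\max_a\sum_b|\omega_{ab}|\le M$ and $\lambda_{\max}(\Sigma)\le M$.

Let $\mu(a,J)=|J|^{-1}\sum_{b\in J}\omega_{ab}$. Given estimates $\hat\mu(a,J)$, the *patch rule* for $m\ge3$ is as follows.

1. Call $a,a'$ *similar* if $|\hat\mu(a,P\setminus\{a,a'\})-\hat\mu(a',P\setminus\{a,a'\})|\le\tau/6$ for every patch $P$.
2. For each $b$, choose a patch $P_b$ whose nodes are all similar to $b$ (any patch if there is none).
3. For $a<b$, select $\{a,b\}$ if $|\hat\mu(a,P_b\setminus\{a\})|>\tau/2$.

For $m\le2$, the rule selects $\{a,b\}$, $a<b$, if $|\hat\mu(a,\{b\})|>\tau/2$. In both cases it uses at most $p^3$ pairs $(a,J)$, all with $a\notin J$ and $m/3\le|J|\le m$.

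**Lemma 3.1.** *Assume [B2] and [B3]. If all these estimates have error at most $\tau/12$, the patch rule returns $E$.*

Our first construction of $\hat\mu$ needs only [B1] and a number $\Lambda$ such that
$$e_J'\Omega e_J\le\Lambda\quad\text{whenever }1\le|J|\le m.$$
One can always take $\Lambda=\lambda_{\max}(\Omega)$, and $\Lambda=\max_a\omega_{aa}$ suffices when $m=1$.

Put $q=(s\log p+\ell)/n$. Let $y$ be column $a$ of the data matrix, and let $Z$ consist of the other columns. Let $\hat\theta$ minimize $\|y-Z\theta\|$ over vectors with at most $s$ runs, and put $\hat\sigma^2=\|y-Z\hat\theta\|^2/n$. For a large absolute constant $C_0$, let $\psi\in\mathbb R^n$ be the shortest vector satisfying
$$|\psi'Z\nu-e_J'\nu|\le C_0\sqrt{\Lambda q/n}\,\|Z\nu\|\quad\text{for all $\nu$ with at most $2s$ runs},\tag{3.1}$$
with $\psi=0$ if there is none. This is a self-normalized version of the correction in [8]. Define
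$$\hat\mu(a,J)=-\frac{e_J'\hat\theta+\psi'(y-Z\hat\theta)}{\hat\sigma^2\sqrt{|J|}}.\tag{3.2}$$

**Lemma 3.2.** *There is an absolute constant $C$ with the following property. Assume [B1] and $n\ge C(s\log p+\ell)$. Fix at most $p^3$ pairs $(a,J)$ with $a\notin J$ and $1\le|J|\le m$. With probability at least $1-\delta$, all of them satisfy*
$$|\hat\mu(a,J)-\mu(a,J)|\le\frac{C\Lambda}{\sqrt{|J|}}\Big(r+\frac{s\log p}{n}\Big).$$

## 4. A Discussion of Local Constancy

### 4.1. Runs and local differences

Let $\theta^a$ be the coefficient vector in the regression of $X_a$ on the other variables. The fusion penalty of [4] is $\|D^a\theta^a\|_1$, where $D^a$ takes differences across the local edges not incident to $a$. A depth-first tour crosses each edge of its spanning tree twice [12]. Hence, for a connected local graph, [B1] holds with
$$s=1+2\max_a\big(\|D^a\theta^a\|_0+\deg_{\rm local}(a)\big).$$
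For any local graph, a model of degree $d$ also satisfies [B1] with $s=2d+3$. Thus [B1] is weaker than sparsity. It allows $s=5$ with $d$ of order $p$.

### 4.2. Clusters

Under [B1] alone, the boundaries of the runs can move from row to row. Assumption [B3] aligns them off the diagonal, so that changing the graph means changing many entries at once. When the patches are all the singletons, [B3] holds for every model.

## 5. Optimization Method

In this section we assume [B1] and [B4]. After appending independent standard normal coordinates, we may suppose $p=2^{k-1}$. This changes $p$, $s$ and $\ell$ only by constant factors.

MNF has $k$ rounds, indexed by $W=1,2,4,\dots,p$. In round $W$, a *rectangle* is a product $R=I\times J$ of dyadic intervals of length at most $W$. A *block* is a dyadic interval of length $W$, and $\Pi$ is the orthogonal projection onto vectors that are constant on blocks. Put
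$$\|\Delta\|_W=\max_{\text{rectangles }I\times J}|e_I'\Delta e_J|.$$
Round $W\ge2$ receives a matrix $Y$ and a number $\eta>0$. We will maintain the property
$$\|Y-\Omega\|_W\le\eta.\tag{5.1}$$

**Step 1: clipped means.** The children of a rectangle are the four rectangles obtained by halving both sides. A rectangle with a side of length one is a leaf. Let $\operatorname{clip}_Q$ be the projection onto $[-4\eta\sqrt{|Q|},4\eta\sqrt{|Q|}]$, and define
$$F_Q(c)=\begin{cases}\operatorname{clip}_Q\big(\sum_{z\in Q}(Y_z-c)\big),&Q\text{ a leaf},\\ \operatorname{clip}_Q\big(\sum_{Q'\text{ child of }Q}F_{Q'}(c)\big),&\text{otherwise}.\end{cases}$$
Each $F_R$ is continuous, is nonincreasing, and takes both signs. Let $\hat c(R)$ be one of its zeros.

A *jump* is a pair of adjacent cells at which $\Omega$ takes different values. Let $H(R)$ and $V(R)$ count the jumps inside $R$ along rows and along columns, respectively. Call $R=I\times J$ *calm* if $H(R)\le|I|/64$ and $V(R)\le|J|/64$.

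**Lemma 5.1.** *Assume (5.1), and let $R$ be calm. Then $R$ has a row without jumps, all such rows carry the same value $c_R$, and*
$$|\hat c(R)-c_R|\le3\eta/\sqrt{|R|}.$$

**Step 2: choice of shapes.** A rectangle $R$ containing a cell $z$ is *admissible for $z$* if
$$|\hat c(R)-\hat c(R')|\le6\eta/\sqrt{|R'|}\quad\text{for all rectangles }R'\text{ with }z\in R'\subseteq R.$$
In particular, $\{z\}$ is admissible. Call $R=I\times J$ *wide* if $|J|=W$, and *narrow* otherwise. Put
$$u(R)=\mathbf 1\{R\text{ narrow}\}/|J|,\qquad v(R)=1/|I|.$$
For a probability distribution $\pi_z$ on the rectangles admissible for $z$, let $u_z$ and $v_z$ be the means of $u$ and $v$. Choose all the $\pi_z$ by the linear program
$$\text{minimize }L\quad\text{subject to}\quad\sum_bu_{ab}\le L\ \ (\text{all }a),\qquad\sum_{a\in B}v_{ab}\le L\ \ (\text{all }b\text{ and blocks }B).\tag{5.2}$$

**Step 3: fusion.** For a node $a$ and a block $B$, take the longest dyadic interval $I\ni a$, $|I|\le W$, such that
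$$|\hat c(I\times B)-\hat c(I'\times B)|\le6\eta/\sqrt{|I'|W}\quad\text{for all dyadic }I'\text{ with }a\in I'\subseteq I.$$
Put $\hat c_{aB}=\hat c(I\times B)$. For $z=(a,b)$ with $b\in B$, define
$$A_z=\sum_{R\text{ narrow}}\pi_z(R)\big(\hat c(R)-\hat c_{aB}\big).$$
The next lemma turns control of rectangle sums into control in every direction within a block.

**Lemma 5.2.** *Assume [B1] and (5.1), and put $L_0=129k^2s$. Every vector $x$ supported in one block satisfies*
$$\|(\mathrm{Id}-\Pi)(A-\Omega)'x\|\le36L_0\eta\|x\|.$$

Round $W=1$ skips Steps 1–3 and uses $A=0$. In that round $\mathrm{Id}-\Pi=0$.

**Step 4: regression on blocks.** Let $S$ be the sample second moment matrix of a fresh batch of observations. For a unit vector $x$ supported in one block, put $g_x=(\mathrm{Id}-\Pi)A'x$ and solve
$$f_x\in\operatorname{argmin}\Big\{f'Sf-2x'f:\ f=g_x+\sum_B\beta_Be_B,\ \|\beta\|_1\le M\Big\}.\tag{5.3}$$
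For two such vectors, set
$$T(x,y)=x'f_y+y'f_x-f_x'Sf_y.$$

**Step 5: update.** Replace $Y$ by a matrix that minimizes $\max_{I\times J}|e_I'Ye_J-T(e_I,e_J)|$, the maximum being over rectangles.

Each of the first $k-1$ rounds uses $N=\lfloor n/(2k)\rfloor$ observations, and the last uses the rest. We take $\eta=8C_1\sqrt{\ell/N}$ throughout, where $C_1=C_1(M)$ is the constant in (9.5). The algorithm does not need to know $s$.

There are $O(p^2)$ rectangles, and $F_R$ is piecewise linear with $O(|R|)$ breakpoints. The other optimizations are linear or convex quadratic programs of polynomial size. So MNF runs in polynomial time.

The last round has only one block, so Step 4 then applies to arbitrary unit vectors, including dense ones.

**Proposition 5.3.** *Assume [B1], [B4] and*
$$n\ge C(M)\,s^4(\log p)^{10}\,\ell,\tag{5.4}$$
*with $C(M)$ sufficiently large. Fix a family $\mathcal X$ of at most $p^4$ unit vectors. With probability at least $1-\delta$, the last round gives*
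$$\max_{x,y\in\mathcal X}|T(x,y)-x'\Omega y|\le3C_1r\qquad\text{and}\qquad\|Y-\Omega\|_p\le\eta_*:=6C_1r.$$

**The MNF graph.** Let $h\in\{1,2,4,\dots\}$ be the smallest value with $h>6\eta_*/\tau$. If $h>p$, return the empty graph. Otherwise apply Step 1 to the final $Y$, with $\eta_*$ in place of $\eta$. For $a<b$, select $\{a,b\}$ if the dyadic $h\times h$ square $Q$ containing $(a,b)$ has $|\hat c(Q)|>\tau/2$.

## 6. Theoretical Properties

### 6.1. Model selection consistency

**Theorem 6.1.** *Assume [B1]–[B3]. The patch rule returns $E$ with probability at least $1-\delta$ in each of the following cases.*

*(a) It uses the estimates (3.2), and for a sufficiently large absolute constant $C$,*
$$n\ge C(s\log p+\ell)\qquad\text{and}\qquad\tau\ge\frac{C\Lambda}{\sqrt m}\Big(r+\frac{s\log p}n\Big).$$

*(b) It uses $\hat\mu(a,J)=T(e_a,e_J)/\sqrt{|J|}$, conditions [B4] and (5.4) hold, and $\tau\ge C(M)\,r/\sqrt m$. This procedure runs in polynomial time.*

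The next corollary recovers the conclusion of [4]. Its hypotheses follow from [A1], [A2], [A3] and [A6] there. Assumptions [A4], [A5], [A7] and [A8] are dropped, as is the factor $n^{\beta_0}$ in [A6].

**Corollary 6.2.** *Suppose $p$ grows at most polynomially in $n$, all variances equal one, and $\operatorname{Var}(X_a\mid X_{-a})\ge v^2>0$ for all $a$. Suppose the degree is $O(n^\kappa)$ and all nonzero partial correlations are at least $cn^{-(1-\xi)/2}$ in absolute value. If $\kappa<\varepsilon<\min(\xi,1)$, the estimator of Theorem 6.1(a) recovers all neighborhoods simultaneously with probability at least $1-\exp(-n^\varepsilon)$ for large $n$.*

### 6.2. Weak edges without clusters

**Theorem 6.3.** *Assume [B1], [B2], [B4] and (5.4). There is $C=C(M)$ such that, with probability at least $1-\delta$, the MNF graph $\hat E$ satisfies*
$$|\hat E\,\triangle\,E|\le\begin{cases}0,&\tau\ge Cr,\\ C\,ps\,r/\tau,&\tau<Cr.\end{cases}$$
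*Moreover, every misclassified pair lies in a square of side at most $Cr/\tau$ that contains a jump.*

In particular, if the average degree is $\bar d$, the number of errors is $o(|E|)$ as soon as $\tau\gg(s/\bar d)\,r$.

### 6.3. Minimax lower bounds

**Theorem 6.4.** *Let the local graph be a chain, with the intervals of length $m$ as patches. Let $s\ge5$, $r_0=\sqrt{\log p/n}$, $\gamma\in(0,1)$ and $c=\sqrt{1-\gamma}/8$. For $p\ge p_0(\gamma)$, the following hold for every estimator $\hat E$.*

*(a) If $m\le p^\gamma$, $m\tau\le1/2$ and $\tau\le cr_0/\sqrt m$, some model satisfying [B1]–[B4] with $M=\Lambda=2$ has $P(\hat E\ne E)\ge1/2$.*

*(b) If $sr_0\le1$ and $sr_0p^{-\gamma}\le\tau\le cr_0$, some model satisfying [B1], [B2] and [B4] with $M=2$ has*
$$P\Big(|\hat E\triangle E|\ge\frac c{96}\,\frac{ps\,r_0}{\tau}\Big)\ge\frac12.$$

Take $\delta=1/p$, so that $r=\sqrt2r_0$. In these ranges, Theorem 6.1(a) is optimal up to constants when $n\gtrsim s^2\log p$. So are Theorems 6.1(b) and 6.3 under (5.4).

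The restrictions on the ranges are mild. Under [B2]–[B4], a nonempty graph must have $(m-1)\tau\le M$. For $\tau<sr_0/p$, the quantity $psr_0/\tau$ exceeds the number of pairs.

## 7. Examples

### 7.1. A band of unknown shape

Let $2\le d\le p/2$, and let $\varphi$ be an unknown nondecreasing function with $a+d/2\le\varphi(a)\le a+d$. Let $\Omega$ be symmetric with unit diagonal. For $a<b$, put $\omega_{ab}=1/(4d)$ if $b\le\varphi(a)$, and $\omega_{ab}=0$ otherwise. Then $s=5$, $M=2$ and $|E|\asymp pd$. The following sample sizes guarantee $|\hat E\triangle E|=o(|E|)$.

| Guarantee | Sample size |
|---|---|
| Neighborhood-fused lasso [4], if its other assumptions hold | $n\gg d^3$, by a power of $n$ |
| Entrywise estimation [2, 15] | $n\gtrsim d^2\log p$ |
| Node-wise use of [20] | $n\gg d\log p$ |
| Theorem 6.3 | $n\gtrsim\log^{11}p$ |

### 7.2. Clusters with weak interactions

Let $s$ and $\Lambda$ be bounded, and let [B3] hold with $\tau=1/(2m)$. Theorem 6.1(a) gives exact recovery from $O(m\log p)$ observations, compared with $m^2\log p$ for entrywise guarantees. By Theorem 6.4(a), this order is optimal for $m\le p^\gamma$.

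## 8. Discussion and Future Works

Local constancy changes the order of the sample size needed for model selection. Several questions remain open.

* We do not claim that (5.4) is optimal, and its constants and logarithms are not tuned for practice.
* Assumption [B4] is not among those of [4]. Theorem 6.1(a) avoids it, but uses exhaustive search.
* The lower bounds concern chains. Richer local graphs may allow better rates than their depth-first ordering reveals.
* Assumption [B1] requires exact equality within runs. Slowly varying entries are not covered.
* We do not know whether the neighborhood-fused lasso itself attains either rate.

## Appendix

## 9. Proofs of Theoretical Results

We use three standard facts. The letter $C$ denotes a constant that may change from line to line.

**(F1)** ([17, Theorem 4.6.1].) Let $S$ be the sample second moment matrix of $N$ independent $N(0,\Sigma)$ vectors. Fix a subspace of dimension $j$, and $t>0$ with $j+t\le N$. With probability at least $1-2e^{-t}$, all $f,g$ in that subspace satisfy
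$$|f'(S-\Sigma)g|\le C\sqrt{(j+t)/N}\,\|f\|_\Sigma\|g\|_\Sigma.$$

**(F2)** ([11, Lemma 1].) $P(\chi_j^2>2j+3t)\le e^{-t}$.

**(F3)** (Fano's inequality.) Suppose $K\ge16$ and $\mathrm{KL}(P_i\|P_0)\le\frac14\log K$ for $i=1,\dots,K$. Then every test among $P_1,\dots,P_K$ has maximal error probability at least $1/2$.

**Proof of Lemma 3.1.** The case $m\le2$ is immediate. Let $m\ge3$, let $G(a)$ be the cluster of $a$, and write $\omega_{ab}=\vartheta(G(a),G(b))$ for $a\ne b$. The function $\vartheta$ is symmetric.

Nodes $a,a'$ in the same cluster have equal averages over every $P\setminus\{a,a'\}$, so they are similar. Thus a patch inside $G(b)$ is a valid choice of $P_b$.

Conversely, let $b,b'$ be similar and let $G$ be any cluster. Using a patch inside $G$ gives
$$|\vartheta(G(b),G)-\vartheta(G(b'),G)|\le\tau/6+2\tau/12=\tau/3.$$
Take $G=G(a)$ and average over $b'\in P_b\setminus\{a\}$. This gives
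$$|\hat\mu(a,P_b\setminus\{a\})-\omega_{ab}|\le\tau/3+\tau/12<\tau/2,$$
and [B2] finishes the proof. ∎

**Proof of Lemma 3.2.** Fix $(a,J)$. We have $y=Z\theta+\zeta$, where $\sigma^2=1/\omega_{aa}$, $\theta_b=-\sigma^2\omega_{ab}$, and $\zeta\sim N(0,\sigma^2\mathrm{Id})$ is independent of $Z$. The vector $\theta$ has at most $s$ runs, so $\Delta=\hat\theta-\theta$ has at most $2s$. Vectors with at most $2s$ runs lie in a union of at most $p^{2s}$ subspaces of dimension at most $2s$. Put $t=2s\log p+8\ell$.

Condition on $Z$ and apply (F2) to the projection of $\zeta$ on the image under $Z$ of each subspace. This gives $|\zeta'Z\Delta|\le C\sigma\sqrt{nq}\,\|Z\Delta\|$. Since least squares gives $\|Z\Delta\|^2\le2\zeta'Z\Delta$, we obtain
$$\|Z\Delta\|\le C\sigma\sqrt{nq},\qquad|\zeta'Z\Delta|\le C\sigma^2nq.$$
Fact (F1) in dimension one, with parameter $8\ell$, gives $|\|\zeta\|^2/(n\sigma^2)-1|\le Cr$. Therefore
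$$|\hat\sigma^2/\sigma^2-1|\le C(r+q)\le1/2.\tag{9.1}$$

Let $\Gamma$ be the covariance matrix of a row of $Z$. By the Schur complement formula, $\Gamma^{-1}\preceq\Omega_{-a,-a}$. Hence $f=\Gamma^{-1}e_J$ satisfies $\|f\|_\Gamma^2\le\Lambda$. Apply (F1), with parameter $t$, to the span of $f$ and each subspace. For every $\nu$ with at most $2s$ runs,
$$|f'Z'Z\nu/n-e_J'\nu|\le C\sqrt{\Lambda q}\,\|\nu\|_\Gamma\le2C\sqrt{\Lambda q/n}\,\|Z\nu\|.$$
On the same event, $\|Zf/n\|\le2\sqrt{\Lambda/n}$. So $Zf/n$ satisfies (3.1), and $\|\psi\|\le2\sqrt{\Lambda/n}$.

As $\psi$ depends only on $Z$, we have $|\psi'\zeta|\le4\sigma\|\psi\|\sqrt\ell$ except with probability $2e^{-8\ell}$. By (3.1),
$$|e_J'\hat\theta+\psi'(y-Z\hat\theta)-e_J'\theta|\le|\psi'\zeta|+|e_J'\Delta-\psi'Z\Delta|\le C\sigma\sqrt\Lambda\,(r+q).$$
Now $1/\sigma\le\sqrt\Lambda$, and $|e_J'\theta|/\sigma^2=|e_a'\Omega e_J|\le\Lambda$ by Cauchy–Schwarz. Dividing by $\hat\sigma^2$ and using (9.1) gives
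$$\sqrt{|J|}\,|\hat\mu(a,J)-\mu(a,J)|\le C\Lambda(r+q).$$
Finally, $q\le r+s\log p/n$. The failure probability, summed over all pairs, is at most $7p^3e^{-8\ell}\le\delta$. ∎

**Proof of Lemma 5.1.** Since $H(R)<|I|$ and $V(R)<|J|$, some row and some column of $R$ have no jump. Each such row meets each such column, so they all carry one value $c_R$. Let $O=\{z\in R:\omega_z\ne c_R\}$.

*Covering $O$.* Consider a connected component of $O$ under horizontal and vertical adjacency. Say it meets $i$ rows and $j$ columns; these form intervals. Each of these rows contains a cell outside $O$, in a column without jumps. It therefore contains a jump between the component and $R\setminus O$. Such a jump determines the component. Summing over components gives $\sum i\le H(R)$, and likewise $\sum j\le V(R)$.

Put $\alpha=\max(i/|I|,j/|J|)$, which is at least $1/\min(|I|,|J|)$. Some generation of descendants of $R$ has relative side length in $[\alpha,2\alpha)$. At most four rectangles of that generation cover the component. So $O$ is covered by a family $\mathcal Q$ of descendants with
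$$\sum_{Q\in\mathcal Q}\sqrt{|Q|}<8\Big(\frac1{64}+\frac1{64}\Big)\sqrt{|R|}=\frac{\sqrt{|R|}}4.\tag{9.2}$$

*Locating the zero.* Let $t=\pm3\eta/\sqrt{|R|}$. For $R$ and each of its descendants, put
$$N_Q=\sum_{z\in Q}(Y_z-\omega_z+t),\qquad d_Q=|F_Q(c_R-t)-N_Q|.$$
By (5.1), $|N_Q|\le4\eta\sqrt{|Q|}$, so $\operatorname{clip}_Q$ fixes $N_Q$. This has three consequences:

* $d_Q\le8\eta\sqrt{|Q|}$ for every $Q$;
* $d_Q=0$ for a leaf disjoint from $O$;
* $d_Q\le\sum_{Q'\text{ child of }Q}d_{Q'}$ for a non-leaf, since clipping is 1-Lipschitz.

Descend from $R$, stopping at members of $\mathcal Q$ or at leaves. By (9.2), $d_R<2\eta\sqrt{|R|}$. On the other hand, $N_R$ has the sign of $t$ and $|N_R|\ge2\eta\sqrt{|R|}$. So $F_R(c_R-t)$ has the strict sign of $t$. By monotonicity, every zero of $F_R$ is within $|t|$ of $c_R$. ∎

**Proof of Lemma 5.2.** *An ideal rectangle.* Fix $z=(a,b)$. All intervals below are dyadic and of length at most $W$. Let $J^*\ni b$ be the longest interval with
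$$H(I\times J^*)\le|I|/64\quad\text{for all }I\ni a.$$
Let $I^*\ni a$ be the longest interval with $V(I^*\times J)\le|J|/64$ for all $J\ni b$. Singletons always qualify. Put $R^*=I^*\times J^*$, $u_z^*=u(R^*)$ and $v_z^*=v(R^*)$.

Every rectangle $R'$ with $z\in R'\subseteq R^*$ is calm. Taking $I=\{a\}$ shows that row $a$ has no jump in $J^*$, so $c_{R'}=\omega_z$. By Lemma 5.1,
$$|\hat c(R')-\omega_z|\le3\eta/\sqrt{|R'|}.$$
In particular, $R^*$ is admissible for $z$. For any admissible $R$, comparison with $R'=R\cap R^*$ gives
$$|\hat c(R)-\omega_z|\le9\eta/\sqrt{|R\cap R^*|}.\tag{9.3}$$

*The value of the linear program.* If $R^*$ is narrow, the dyadic parent $J$ of $J^*$ has $H(I\times J)>|I|/64$ for some $I\ni a$. Hence in all cases
$$u^*_{ab}\le128\sum_{I\ni a}\sum_{J\ni b}\frac{H(I\times J)}{|I||J|}.$$
The intervals $J$ of one length are disjoint, so their values $H(I\times J)$ sum to at most $s|I|$. There are at most $k$ lengths for each of $I$ and $J$. Thus $\sum_bu^*_{ab}\le128k^2s$.

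By symmetry of $\Omega$, columns also have at most $s$ runs. The same argument bounds $v^*_{ab}$, with an extra term $1/W$ for the case $|I^*|=W$. Thus $\sum_{a\in B}v^*_{ab}\le1+128k^2s$ for each block $B$. The point masses at the ideal rectangles show that the optimum of (5.2) is at most $L_0$.

Consequently $\bar u_z=u_z+u_z^*$ and $\bar v_z=v_z+v_z^*$ satisfy
$$\sum_b\bar u_{ab}\le2L_0,\qquad\sum_{a\in B}\bar v_{ab}\le2L_0.$$

*A pointwise bound.* We claim that $A-\Omega$ is the sum of a matrix whose rows are constant on blocks and a matrix $D$ with
$$|D_z|\le18\eta\sqrt{\bar u_z\bar v_z}.\tag{9.4}$$
Let $z=(a,b)$ with $b\in B$. Whether $R^*$ is wide depends only on $(a,B)$. If $R=I\times B$ is admissible for $z$, then $I$ passes the test in Step 3. It is therefore contained in the interval chosen there, and $|\hat c_{aB}-\hat c(R)|\le6\eta/\sqrt{|R|}$.

If $R^*$ is narrow, set
$$D_z=A_z-\omega_z+\hat c_{aB}=\sum_{R\text{ narrow}}\pi_z(R)(\hat c(R)-\omega_z)+\sum_{R\text{ wide}}\pi_z(R)(\hat c_{aB}-\omega_z).$$
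By (9.3) and the preceding inequality, each difference is at most $15\eta/\sqrt{|R\cap R^*|}$ in absolute value.

If $R^*$ is wide, row $a$ of $\Omega$ is constant on $B$, and we set $D_z=A_z$. Here $|\hat c_{aB}-\omega_z|\le(6+3)\eta/\sqrt{|R^*|}$. By (9.3), each difference $\hat c(R)-\hat c_{aB}$ in the definition of $A_z$ is at most $18\eta/\sqrt{|R\cap R^*|}$ in absolute value.

In every term that occurs in either case, at least one of $R$ and $R^*$ is narrow. Therefore
$$1/|R\cap R^*|\le(u(R)+u_z^*)(v(R)+v_z^*).$$
Cauchy–Schwarz with respect to $\pi_z$ gives (9.4).

*Conclusion.* The projection $\mathrm{Id}-\Pi$ annihilates block-constant vectors, so it suffices to bound $\|D'x\|$. For $x$ supported in a block $B$, the Schur test gives
$$\|D'x\|^2\le(18\eta)^2\sum_b\Big(\sum_{a\in B}x_a^2\bar u_{ab}\Big)\Big(\sum_{a\in B}\bar v_{ab}\Big)\le(36L_0\eta)^2\|x\|^2.\qquad∎$$

**Proof of Proposition 5.3.** Constants in this proof depend only on $M$.

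*One round.* Consider a round with $N'\ge14\ell$ fresh observations, and put $\rho'=\sqrt{\ell/N'}$. Step 4 is applied to the dyadic vectors $e_I$ with $|I|\le W$, and in the last round also to $\mathcal X$. Condition on the earlier batches. Suppose all these vectors satisfy $\|g_x-(\mathrm{Id}-\Pi)\Omega x\|\le\varepsilon_0\le1$. Then $\|g_x\|\le M+1$.

Apply (F1) with $t=12\ell$ to each pair of vectors among the $g_x$ and $e_B$. There are at most $p^{10}$ pairs, so the failure probability is at most $\delta/p$. By bilinearity and $\|\beta\|_1\le M$,
$$|f'(S-\Sigma)\tilde f|\le C\rho'$$
whenever $f$ and $\tilde f$ are feasible for any of the programs (5.3).

The vector $f^\circ=g_x+\Pi\Omega x$ is feasible, because $x$ is a unit vector with at most $W$ nonzero entries:
$$\sum_B|e_B'\Omega x|\le\|\Omega x\|_1/\sqrt W\le M\|x\|_1/\sqrt W\le M.$$
It satisfies $\|f^\circ-\Omega x\|_\Sigma^2\le M\varepsilon_0^2$. Since $f'\Sigma f-2x'f=\|f-\Omega x\|_\Sigma^2-x'\Omega x$, optimality of $f_x$ gives
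$$\|f_x-\Omega x\|_\Sigma^2\le M\varepsilon_0^2+2C\rho'.$$
Expanding the definition of $T$,
$$T(x,y)-x'\Omega y=-(f_x-\Omega x)'\Sigma(f_y-\Omega y)-f_x'(S-\Sigma)f_y.$$
Hence, for some $C_1=C_1(M)$,
$$|T(x,y)-x'\Omega y|\le C_1(\rho'+\varepsilon_0^2).\tag{9.5}$$
As $\Omega$ is a candidate in Step 5, the updated matrix satisfies
$$\|Y-\Omega\|_W\le2C_1(\rho'+\varepsilon_0^2).\tag{9.6}$$

*Induction over scales.* Put $\rho=\sqrt{\ell/N}$, $\eta=8C_1\rho$ and $\varepsilon_0=36L_0\eta$. Condition (5.4) gives $N\ge14\ell$, $\rho^2\le4kr^2$, and
$$\varepsilon_0^2\le Cs^2k^5r^2\le r\le\rho\le1.$$
The hypothesis of the one-round argument holds trivially for $W=1$. For $W\ge2$ it follows from (5.1) by Lemma 5.2. If it holds in a round $W<p$, then (9.6) gives $\|Y-\Omega\|_W\le4C_1\rho$.

An interval $I$ with halves $I_1,I_2$ has $e_I=(e_{I_1}+e_{I_2})/\sqrt2$, so $\|\cdot\|_{2W}\le2\|\cdot\|_W$. Thus (5.1) holds in the next round with the same $\eta$.

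The last round has at least $n/2$ observations, so there $\rho'+\varepsilon_0^2\le3r$. Now (9.5) and (9.6) give both assertions. The total failure probability is at most $k\delta/p\le\delta$. ∎

**Proof of Theorem 6.1.** Every set used by the patch rule has size at least $m/3$. In case (a), Lemma 3.2 bounds all errors by $\tau/12$. In case (b), Proposition 5.3 does the same, applied to the at most $p+p^3$ vectors $e_a$ and $e_J$. Lemma 3.1 completes the proof. ∎

**Proof of Corollary 6.2.** We have $1\le\omega_{aa}\le v^{-2}$, so $|\omega_{ab}|$ is at least the absolute partial correlation. Apply Theorem 6.1(a) with singleton patches and
$$\Lambda=v^{-2},\qquad s=O(n^\kappa),\qquad\tau=cn^{-(1-\xi)/2},\qquad\delta=\exp(-n^\varepsilon).$$
Then $s\log p+\ell=O(n^\varepsilon)=o(n)$, and $r+s\log p/n=O(n^{-(1-\varepsilon)/2})=o(\tau)$. ∎

**Proof of Theorem 6.3.** Work on the event of Proposition 5.3, and first let $h\le p$. In a calm $h\times h$ square $Q$, Lemma 5.1 gives $|\hat c(Q)-c_Q|\le3\eta_*/h<\tau/2$. So all pairs in its rows without jumps are classified correctly, and $Q$ contains at most $hH(Q)$ errors. A square that is not calm contains at most $h^2\le64h(H(Q)+V(Q))$ errors. Summing over squares and using [B1] gives
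$$|\hat E\triangle E|\le128\,psh.$$
A square without jumps contains no error. This proves exact recovery when $h=1$, that is, when $\tau>6\eta_*$. If $h>1$, then $h\le12\eta_*/\tau$, which gives the other two assertions. If $h>p$, they are trivial, since there are fewer than $p^2$ pairs and a nonsingular $\Omega$ has a jump. ∎

**Proof of Theorem 6.4.** All matrices below have unit diagonal and off-diagonal absolute row sums at most $1/2$. Their spectra lie in $[1/2,3/2]$, so $M=\Lambda=2$ is valid.

For two such matrices, the eigenvalues $x_i$ of $\Omega^{-1/2}(\Omega_0-\Omega)\Omega^{-1/2}$ are at least $-2/3$. On that range $x-\log(1+x)\le x^2$. Hence the laws of $n$ observations satisfy
$$\mathrm{KL}(P_\Omega\|P_{\Omega_0})=\frac n2\sum_i\big(x_i-\log(1+x_i)\big)\le2n\|\Omega-\Omega_0\|_F^2.\tag{9.7}$$

(a) Split the chain into $K=\lfloor p/(2m+1)\rfloor$ groups of $2m+1$ nodes, and append any remainder to the last group. In $\Omega_0$, the first $m$ nodes of each group form a clique with entries $\tau$, and all other nodes are isolated. In $\Omega_i$, node $m+1$ of group $i$ joins that group's clique.

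These graphs are distinct, and every row has at most five runs. The cliques and the remaining parts of the groups are intervals of length at least $m$, so [B3] holds. By (9.7), each divergence from $\Omega_0$ is at most $4nm\tau^2\le4c^2\log p$. For large $p$, $\log K\ge\frac12(1-\gamma)\log p$. So (F3) applies.

(b) Put
$$h=\lfloor cr_0/\tau\rfloor,\qquad t=\lfloor(s-3)/2\rfloor,\qquad g=\lfloor p/(2ht)\rfloor.$$
Then $h\ge cr_0/(2\tau)$, $t\ge s/6$ and $ht\le p^\gamma$. For large $p$, $g\ge p/(4ht)\ge p^{1-\gamma}/4$.

Choose disjoint intervals $I_{i,x}$ and $J_{j,x}$ of length $h$, for $i,j\le t$ and $x\le g$. Given permutations $\sigma_{ij}$ of $\{1,\dots,g\}$, put entries $\tau$ on every $I_{i,x}\times J_{j,\sigma_{ij}(x)}$ and its transpose. All other off-diagonal entries are zero. Each row has at most $2t+3\le s$ runs and off-diagonal sum at most $th\tau\le1/2$.

Let $N_0=t^2g$ be the number of triples $(i,j,x)$. There are $(g!)^{t^2}\ge(g/e)^{N_0}$ arrays $(\sigma_{ij})$. At most $2^{N_0}g^{N_0/2}$ of them differ from a given array at fewer than $N_0/2$ triples. Greedy selection gives $K\ge(\sqrt g/(2e))^{N_0}$ arrays that differ pairwise at $N_0/2$ triples or more. Their edge sets differ pairwise in at least $N_0h^2$ pairs. For large $p$,
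$$\log K\ge\tfrac14(1-\gamma)N_0\log p.$$
By (9.7), each divergence from the identity model is at most
$$4nN_0h^2\tau^2\le4c^2N_0\log p\le\tfrac14\log K.$$
Apply (F3) to the test that selects the graph nearest to $\hat E$. Under some model, with probability at least $1/2$,
$$|\hat E\triangle E|\ge\frac{N_0h^2}2\ge\frac{pth}8\ge\frac c{96}\,\frac{ps\,r_0}\tau.\qquad∎$$
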